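\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\EE}{\mathbb E}
\newcommand{\FF}{\mathbb F}
\newcommand{\YY}{\mathbb Y}
\newcommand{\WW}{\mathbb W}
\newcommand{\HH}{\mathcal H}
\newcommand{\ve}{\varepsilon}
\newcommand{\vf}{\varphi}
\newcommand{\pp}{\partial}
\newcommand{\ov}{\overline}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\dist}{dist}

\title{Exact boundary controllability of the interface in a two-phase Stefan problem with kinetic undercooling}
\author{Claude}
\date{Autonomous unpublished manuscript}

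\begin{document}
\maketitle

\begin{abstract}
\noindent We study the two-phase Stefan problem in a smooth bounded domain $\Omega\subset\R^d$, $d\ge2$, with connected boundary. The interface obeys the kinetic law $\theta=-\ve V$, with $\ve>0$ and no surface tension, and solid nucleates on the wall at a threshold temperature. We show that a bounded heat flux acting on all of $\pp\Omega$ drives the interface, in any given time, exactly onto any $C^\infty$ hypersurface in $\Omega$ isotopic to $\pp\Omega$. The initial state is either liquid, with the wall above the threshold, or a smooth compatible two-phase state whose interface is isotopic to $\pp\Omega$. No smallness, symmetry or analyticity is assumed. The controller melts the solid completely and then grows it again. Contact with the wall cannot be avoided: from a given two-phase state, the smooth surfaces reached without it form a meagre set. The proof combines Runge approximation, a boundary layer corrector and Schauder's fixed point theorem.
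\end{abstract}

\section{Introduction}\label{s1}

Consider a substance that freezes from the wall of its container. The container is a bounded domain $\Omega\subset\R^d$, $d\ge2$, whose boundary $\Gamma$ is connected and of class $C^\infty$. At time $t$ the liquid fills a domain $\Omega_t\subset\Omega$, and the interface is $\Gamma_t=\pp\Omega_t$. The temperature $\theta$ is continuous and satisfies
\begin{equation}\label{e1.1}
\begin{array}{ll}
\theta_t-k_1\Delta\theta=0&\text{ in }\Omega\setminus\ov\Omega_t,\\[1mm]
\theta_t-k_2\Delta\theta=0&\text{ in }\Omega_t,\\[1mm]
{}[k\pp_n\theta]=-\rho V&\text{ on }\Gamma_t.
\end{array}
\end{equation}
Here $k_1,k_2>0$ are the conductivities, $k$ stands for $k_1$ in the solid and $k_2$ in the liquid, and $\rho>0$ is the latent heat. The unit normal $n$ points into the liquid, $V$ is the velocity of $\Gamma_t$ along $n$, and $[\,\cdot\,]$ is the liquid value minus the solid value. The system is closed by the law of \emph{kinetic undercooling}
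\begin{equation}\label{e1.2}
\theta=-\ve V\quad\text{on }\Gamma_t,
\end{equation}
where $\ve>0$ is fixed. The \emph{boundary controller} is the heat flux
\begin{equation}\label{e1.3}
k\,\pp_\nu\theta=u\quad\text{on }\Sigma=(0,T)\times\Gamma,
\end{equation}
where $\nu$ is the outward normal. If no solid is present, a new shell appears when the wall temperature falls to a given nucleation threshold $-\theta_*<0$ (see Definition \ref{d2.1}).

For the classical condition $\theta=0$ on $\Gamma_t$, that is, for $\ve=0$, Barbu \cite{B} states the following open problem, which comes from casting.
\begin{quote}\it
Can the flux be chosen so that the interface at time $T$ is a prescribed surface $\Gamma^*$?
\end{quote}
He points out that the classical condition does not account for superheating. He then passes to a mollified equation with a mushy region, and his theorem asserts that this region can be made to contain a given set.

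The law \eqref{e1.2} is a standard way to allow for superheating and supercooling while keeping the interface sharp; see \cite{V,X,FH,YL}. It also changes what one may hope for. When $\ve=0$, the classical solutions constructed in \cite{PSS} have analytic interfaces, so arbitrary smooth targets are not to be expected. For $\ve>0$ we answer the question completely, for smooth data and in the class of solutions of Definition \ref{d2.1}. Call a smooth closed hypersurface in $\Omega$ \emph{isotopic to the wall} if a smooth isotopy inside $\Omega$ joins it to an inner parallel surface close to $\Gamma$. Theorem \ref{t3.1} says the following.
\begin{quote}\it
From a liquid state above the threshold, or from a smooth compatible state whose interface is isotopic to the wall, the smooth surfaces in $\Omega$ that can be reached exactly at any given time $T>0$ are those isotopic to the wall.
\end{quote}
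In the plane these are all the smooth Jordan curves in $\Omega$. Theorem \ref{t3.3} shows that a generic target cannot be reached unless the interface visits the wall.

As far as we know, earlier exact controllability theorems for Stefan interfaces are local. They cover one space dimension, with two phases \cite{AFLS} or one \cite{BFS}, the radial one-phase problem \cite{LY}, and the planar one-phase problem with surface tension near a flat equilibrium \cite{GM}. These works also control the final temperature, which we do not. On the other hand, their targets are points, spheres or lines, whereas here the shape of the target is free and the data may be large.

The proof has three parts. First, a Runge theorem for the heat equation, of the type proved in \cite{J}, lets the flux impose approximately any normal velocity. This use of Runge approximation follows the work of Glass and Horsin \cite{GH} on fluids, and by itself it gives only approximate controllability. Second, \eqref{e1.2} is a first order equation for the interface and can be solved in either direction of time. So the remaining error can be carried to the instant when the interface lies on the wall, much as vorticity is carried through the control region in Coron's return method \cite{C}. There we remove each frequency while the thickness of the shell is comparable to its wavelength, so that the flux is not exponentially damped. (Successive treatment of frequencies is familiar from \cite{LR}.) Third, when the shell grows, the interface has to be computed backward in time and the temperature forward. We close this loop by a finite rank controller that cancels the long memory of the heat equation.

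\bigskip
\noindent{\bf Notations.} Smooth means $C^\infty$. A smooth function is \emph{flat} on a set if it vanishes there with all its derivatives. We regard $\ov\Omega$ as a subset of a large flat torus $\TT$ and put $P=\pp_t-k_1\Delta$. The norm of $C^r(\Gamma)$ is $|\cdot|_r$. By $\HH^r$ we denote the parabolic H\"older space of order $r$ in space and $r/2$ in time \cite{LSU}. For $0<a<1$ and any interval $I\subset[0,T]$, interpolation gives
\begin{equation}\label{e1.4}
\|w\|_{\HH^{2+a}(I\times\Gamma)}\le C\Big(\sup_{t\in I}|w(t)|_{2+a}+\|w_t\|_{\HH^a(I\times\Gamma)}\Big),
\end{equation}
with $C$ independent of $I$. In particular, the $\HH^{5/2}$ norm is dominated by
$$\|w\|_*=\sup_t|w(t)|_{5/2}+\|w_t\|_{W^{1,\infty}(\Sigma)}.$$

Fix a smooth $\vf:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Let $\Lambda=(\lambda^2-\Delta_\Gamma)^{1/2}$, where $\lambda\ge1$ is a constant. We use the usual Littlewood--Paley bounds, which come from the functional calculus in \cite[Ch.~XII]{T}. If $\psi$ is smooth and supported in $[\frac12,2]$, $r>0$ is not an integer, $r'\ge0$ and $0<s\le2$, then
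\begin{equation}\label{e1.5}
|\psi(s\Lambda)p|_{r'}\le Cs^{r-r'}|p|_r,
\end{equation}
where $C$ is bounded by a fixed multiple of a $C^j$ norm of $\psi$. The same bound holds for $\vf(s\Lambda)$ if $r'\ge r$, and for $1-\vf(s\Lambda)$ if $r'\le r$. The operators $\vf(s\Lambda)$ are also uniformly bounded on $C(\Gamma)$.

\section{The two-phase system with kinetic undercooling}\label{s2}

We first say what a solution is and prove that the flux determines it.

\begin{definition}\label{d2.1}
Let $u\in L^2(\Sigma)$. A \emph{solution} of \eqref{e1.1}--\eqref{e1.3} is a family $\Gamma_t=\pp\Omega_t$ and a function $\theta\in C([0,T]\times\ov\Omega)$ such that $[0,T]$ splits into finitely many intervals $[t_1,t_2]$, alternately of the following two kinds.

(i) \emph{Two-phase stage.} We have $\Gamma_t=Y(t,\Gamma)$, where the $Y(t,\cdot)$ are embeddings and $Y\in C^1([t_1,t_2]\times\Gamma)\cap C([t_1,t_2];C^2(\Gamma))$. For $t_1<t<t_2$ we have $\Gamma_t\subset\Omega$, and at each endpoint either $\Gamma_t\subset\Omega$ or $\Gamma_t=\Gamma$. The function $\theta$ is Lipschitz on $[t_1,t_2]\times\ov\Omega$, it satisfies \eqref{e1.2}, and for a.e.\ $t$
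\begin{equation}\label{e2.1}
\int_\Omega(\theta_t\psi+k\nabla\theta\cdot\nabla\psi)+\frac\rho\ve\int_{\Gamma_t}\theta\psi=\int_\Gamma u\psi,\qquad\forall\psi\in H^1(\Omega).
\end{equation}
If $\Gamma_{t_1}=\Gamma$, then $\theta(t_1)=-\theta_*$ on $\Gamma$.

(ii) \emph{Liquid stage.} We have $\Omega_t=\Omega$, the function $\theta$ is the variational solution of $\theta_t=k_2\Delta\theta$, $k_2\pp_\nu\theta=u$, and $\theta>-\theta_*$ on $[t_1,t_2)\times\Gamma$.
\end{definition}

This class excludes changes of topology and partial contact with the wall, and we do not claim that every flux has a solution in it. For our controllers, existence will be part of the construction.

A \emph{motion} is a smooth map $X:[0,T]\times\Gamma\to\R^d$ such that each $X(t,\cdot)$ is an embedding. We write $S_t=X(t,\Gamma)$, and denote by $D_t$ the domain it encloses, by $n$ its inward normal and by $V^0$ its normal velocity. The corresponding sets in space-time are $S$ and $D$. After a reparametrization, $X_t=V^0n$. Near $S$ we use the normal coordinates
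$$x=X(t,\xi)+z\,n(t,\xi),\qquad \xi\in\Gamma,\quad|z|<z_0<1.$$
The \emph{graph} $z=h(t,\xi)$ has normal direction $n-q$, where $q$ is the tangent vector to $S_t$ defined by $q\cdot(\pp_iX+h\,\pp_in)=\pp_ih$. Its velocity $V$ satisfies $V\sqrt{1+|q|^2}=V^0+h_t-h\,n_t\cdot q$. So the relation $V=V^0+v$ is equivalent to
\begin{equation}\label{e2.2}
h_t=v+N_0(t,\xi,h,\nabla h)+v\,N_1(t,\xi,h,\nabla h),
\end{equation}
where $N_1=\sqrt{1+|q|^2}-1$ and $N_0=V^0N_1+h\,n_t\cdot q$. Both functions are smooth and vanish to second order at $(h,\nabla h)=0$.

\begin{lemma}\label{l2.2}
Consider two solutions with the same initial state and with fluxes $u_1,u_2$, each consisting of one two-phase stage. Assume that their interfaces $\Gamma^i_t$ are graphs $h_i$ over a motion $X$, with $|h_i|\le z_0/2$ and
\begin{equation}\label{e2.3}
\|h_i\|_{C^1}+\sup_t|h_i(t)|_2+\|\theta_i\|_{W^{1,\infty}}\le m.
\end{equation}
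Let $\ell(t)$ be either $c$ or $ct$, with $c>0$, and suppose that $\ell\le\min\{z_0/4,\dist(\Gamma^1_t,\Gamma)\}$. Put $\eta=h_2-h_1$. There are $\eta_0,C>0$, depending on the solutions only through $X,m,c$, with the following property. If $|\eta|_{3/2}+|\eta|_0/\ell\le\eta_0$ for all $t>0$, then
\begin{equation}\label{e2.4}
\sup_t\|\eta(t)\|_{L^2(\Gamma)}\le C\|u_2-u_1\|_{L^2(\Sigma)},
\end{equation}
and the two solutions coincide if $u_1=u_2$.
\end{lemma}

\begin{proof}
Evaluate the function $\vf(2|s|/\ell)\,\vf(|s|\Lambda)\eta$ of $(t,\xi,s)$ at $s=z-h_1(t,\xi)$, and call the result $Z$. By \eqref{e1.5}, $|\nabla Z|\le C\eta_0$, and $Z_t$ is bounded. For small $\eta_0$, the map $\Psi:(\xi,z)\mapsto(\xi,z+Z)$ is therefore a bi-Lipschitz transformation of $\ov\Omega$. It fixes $\Gamma$ and carries the phases of the first solution onto those of the second. Expanding $\eta$ in eigenfunctions of $\Lambda$ and integrating in $s$, we get
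\begin{equation}\label{e2.5}
\begin{aligned}
\|Z\|_{H^1(\Omega)}&\le C\ell^{-1/2}\|\eta\|_{H^{1/2}},\\
\|Z_t\|_{L^2(\Omega)}&\le C\ell^{-1/2}\|\eta\|_{H^{1/2}}+C\|\eta_t\|_{H^{-1/2}}.
\end{aligned}
\end{equation}

Let $y=\theta_2\circ\Psi-\theta_1$. By \eqref{e1.2} and \eqref{e2.2},
$$\eta_t=b\cdot\nabla\eta+b_0\eta+b_1\,y|_{\Gamma^1_t},$$
with coefficients bounded in $W^{1,\infty}(\Gamma)$. Bi-Lipschitz maps and Lipschitz multipliers act boundedly on $H^{1/2}(\Gamma)$. So integration along characteristics and the trace theorem give
\begin{equation}\label{e2.6}
\|\eta(t)\|_{H^{1/2}}^2\le Ct\int_0^t\|y\|_{H^1}^2,\qquad
\|\eta_t\|_{H^{-1/2}}\le C(\|\eta\|_{H^{1/2}}+\|y\|_{H^1}).
\end{equation}

Now pull back by $\Psi$ the identity \eqref{e2.1} for $\theta_2$. The coefficients of the volume terms change by $O(|Z|+|\nabla Z|)$, and a drift of size $O(|Z|+|\nabla Z|+|Z_t|)$ appears. The surface element changes by a linear combination of $\eta$ and $\nabla\eta$ with Lipschitz coefficients, whose $H^{-1/2}$ norm is at most $C\|\eta\|_{H^{1/2}}$. Subtract the identity for $\theta_1$ and take $\psi=y$. Since $\theta_2\circ\Psi$ is Lipschitz, \eqref{e2.5}, \eqref{e2.6} and Young's inequality yield
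$$\frac d{dt}\|y\|^2_{L^2}+c_1\|y\|_{H^1}^2\le C\Big(\|y\|_{L^2}^2+\frac t\ell\int_0^t\|y\|_{H^1}^2+\|u_2-u_1\|^2_{L^2(\Gamma)}\Big)$$
with $c_1>0$. As $t/\ell$ is bounded and $y(0)=0$, Gronwall's lemma and \eqref{e2.6} give both assertions.
\end{proof}

\begin{proposition}\label{p2.3}
For a given initial state and flux there is at most one solution.
\end{proposition}

\begin{proof}
Suppose two solutions agree up to a time $t_0<T$. It suffices to show that they agree a little longer. If $\Gamma_{t_0}\subset\Omega$, both interfaces are, for a short time, graphs over a fixed smooth surface close to $\Gamma_{t_0}$ in $C^2$. Then Lemma \ref{l2.2} applies with $\ell$ constant.

If $\Gamma_{t_0}=\Gamma$, the wall temperature at $t_0$ determines the kind of stage that follows. In a liquid stage the problem is linear and uniqueness is classical. In a two-phase stage, both interfaces are graphs over $\Gamma$ with $h_i=(t-t_0)\theta_*/\ve+o(t-t_0)$. Then Lemma \ref{l2.2} applies for a short time with $\ell=(t-t_0)\theta_*/(2\ve)$.
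\end{proof}

\begin{definition}\label{d2.4}
A motion with $S_0=\Gamma_0$ is \emph{adapted} to the state $(\Gamma_0,\theta_0)$ if there are smooth solutions $\wt\theta_i$ of $\pp_t\wt\theta_i=k_i\Delta\wt\theta_i$ on $[0,\infty)\times\TT$ such that $\wt\theta_1(0)=\theta_0$ in $\Omega\setminus\ov\Omega_0$, $\wt\theta_2(0)=\theta_0$ in $\Omega_0$, and the functions
$$\wt\theta_1+\ve V^0,\qquad\wt\theta_2+\ve V^0,\qquad k_2\pp_n\wt\theta_2-k_1\pp_n\wt\theta_1+\rho V^0$$
on $S$ are flat at $t=0$. The state is \emph{smooth and compatible} if it has an adapted motion on some time interval.
\end{definition}

These are the usual compatibility conditions of all orders on $\Gamma_0$, and they involve only Taylor series at $t=0$. They hold for every time slice of a piecewise smooth solution. They also hold whenever $\Gamma_0\subset\Omega$ and $\theta_0$ are smooth and $\theta_0=0$ near $\Gamma_0$.

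For a given motion, let $\mathcal F$ be the space of smooth functions on $[0,T]\times\TT$ that vanish on $\ov D$ and are flat at $t=0$. In what follows the solid phase is extended to all of $\TT\setminus\ov D_t$.

\begin{lemma}\label{l2.5}
{\rm(a)} If $\Gamma_0=\Gamma$, $\theta_0\in C^\infty(\ov\Omega)$ and $\theta_0=-\theta_*$ on $\Gamma$, then the state is compatible, and $V^0(0,\cdot)=\theta_*/\ve$.

{\rm(b)} For an adapted motion there is a function $\theta^0$, smooth up to $S$ on both sides, such that $\theta^0(0)=\theta_0$ in $\Omega$ and
\begin{equation}\label{e2.7}
(\pp_t-k\Delta)\theta^0=f^0\in\mathcal F;\qquad\theta^0=-\ve V^0,\quad[k\pp_n\theta^0]=-\rho V^0\ \text{ on }S.
\end{equation}

{\rm(c)} Let $g\in C^\infty(\ov\Sigma)$ be flat at $t=0$. Then \eqref{e2.7}, with $g$ in place of $V^0$ and with some source in $\mathcal F$, has a piecewise smooth solution that is flat at $t=0$.
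\end{lemma}

\begin{proof}
The hypersurface $S$ is noncharacteristic for $P$. Given smooth Cauchy data $v,\pp_zv$ on $S$, the equation $Pv=0$ thus determines all the derivatives $\pp_z^jv$ on $S$ recursively. Borel's lemma gives a smooth $v$ on $[0,T]\times\TT$ with these Cauchy data and with $Pv$ flat on $S$. It is flat at $t=0$ if the data are. We call $v$ a \emph{formal extension} of the data.

(a) Extend $\theta_0$ smoothly to $\TT$ and let $\wt\theta_2$ solve the liquid heat equation with this datum. Solve $V^0=-\wt\theta_2/\ve$, $S_0=\Gamma$, for a short time by characteristics. Let $v$ be a formal extension of the solid Cauchy data required by the interface conditions. Let $\wt\theta_1$ solve $P\wt\theta_1=0$, $\wt\theta_1(0)=v(0)$. By induction on the number of time derivatives, $\wt\theta_1-v$ is flat on $\{0\}\times\Gamma$. So the motion is adapted.

(b) In $D$ take $\theta^0=\wt\theta_2+v_2$, where $v_2$ solves the liquid heat equation with zero initial datum and with Dirichlet datum $-\ve V^0-\wt\theta_2$. This datum is flat at $t=0$, so $v_2$ is smooth and flat at $t=0$. Outside $D$ take $\theta^0=\wt\theta_1+v_1$, where $v_1$ is a formal extension of the Cauchy data required by \eqref{e2.7}. These data are flat at $t=0$, so $Pv_1$, extended by zero to $D$, belongs to $\mathcal F$.

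(c) Repeat the proof of (b) with $\wt\theta_1=\wt\theta_2=0$.
\end{proof}

We end this section with the linear theory that we need. For $0<a<1$, define the following spaces.
\begin{itemize}
\item $\EE_a$ consists of the continuous $\vartheta$ on $[0,T]\times\TT$ that are of class $\HH^{2+a}$ up to $S$ on both sides, with $\vartheta=\vartheta_t=0$ at $t=0$.
\item $\FF_a$ consists of the pairs $(F,G)$ vanishing at $t=0$, where $F$ is of class $\HH^a$ on both sides of $S$ and $G\in\HH^{1+a}(S)$.
\item $\YY_a$ consists of the $g\in\HH^{2+a}(\ov\Sigma)$ with $g=g_t=0$ at $t=0$.
\end{itemize}
The index is omitted when $a=\frac12$. The Schauder theory of transmission problems says that
\begin{equation}\label{e2.8}
L_0\vartheta=\Big(\vartheta_t-k\Delta\vartheta,\ [k\pp_n\vartheta]-\frac\rho\ve\,\vartheta|_S\Big)
\ \text{ is an isomorphism }\EE_a\to\FF_a.
\end{equation}
See \cite{LRU}, \cite{S} and \cite[Ch.~VII]{LSU}. (A smooth change of variables makes $S$ cylindrical. A local reflection then gives a boundary value problem for a diagonal parabolic system that satisfies the complementing condition.)

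Fix $\chi\in C_0^\infty(-z_0,z_0)$ with $\chi=1$ on $[-z_0/2,z_0/2]$. For small $h\in\YY$, the Hanzawa transformation \cite{H}
$$\Phi_h:(\xi,z)\mapsto(\xi,z+\chi(z)h(t,\xi))$$
maps $S$ onto the graph of $h$. Let $L_h$ be the pullback by $\Phi_h$ of the operator \eqref{e2.8} associated with this graph. The coefficients of $L_h-L_0$ are smooth functions of $(t,x)$ and of $h,\nabla h,\nabla^2h,h_t$, and they vanish when these four quantities do. The second order coefficients, and those on the interface, do not involve $\nabla^2h$ or $h_t$. Hence
\begin{equation}\label{e2.9}
\|L_h-L_0\|_{\EE\to\FF}\le C\|h\|_\YY,
\end{equation}
and $L_h$ is invertible for small $h$.

\section{The controllability result}\label{s3}

The positive constants $k_1,k_2,\rho,\ve,\theta_*$ are arbitrary but fixed. We consider initial states of two kinds.
\begin{itemize}
\item[(I)] $\Gamma_0\subset\Omega$ is isotopic to the wall, and $(\Gamma_0,\theta_0)$ is smooth and compatible.
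\item[(II)] $\Gamma_0=\Gamma$, $\theta_0\in C(\ov\Omega)$, and $\theta_0>-\theta_*$ on $\Gamma$.
\end{itemize}

\begin{theorem}\label{t3.1}
Let $T>0$, let the initial state be of kind {\rm(I)} or {\rm(II)}, and let $\Gamma^*\subset\Omega$ be a smooth closed hypersurface isotopic to the wall. Then there is $u\in L^\infty(\Sigma)$ such that \eqref{e1.1}--\eqref{e1.3} has a unique solution in the sense of Definition \ref{d2.1}, and
$$\Gamma_T=\Gamma^*.$$
No other smooth hypersurface in $\Omega$ is the final interface of a solution issued from such a state.
\end{theorem}

The theorems of Schoenflies and Alexander, together with the uniqueness of embedded discs up to isotopy \cite[Ch.~8]{Hi}, give the following consequence.

\begin{corollary}\label{c3.2}
From a state of kind {\rm(I)} or {\rm(II)}, and in any time $T>0$, one reaches exactly every smooth Jordan curve in $\Omega$ if $d=2$, and every smoothly embedded sphere in $\Omega$ if $d=3$ and $\ov\Omega$ is diffeomorphic to a closed ball.
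\end{corollary}

The smooth hypersurfaces isotopic to the wall form a Baire space in the $C^\infty$ topology, with charts given by normal graphs.

\begin{theorem}\label{t3.3}
Fix $T>0$ and an initial state of kind {\rm(I)}. Consider all solutions, with any flux $u\in L^2(\Sigma)$, such that $\Gamma_t\subset\Omega$ for every $t\in[0,T]$. Their smooth final interfaces form a meagre subset of this space.
\end{theorem}

Theorem \ref{t3.1} rests on the next proposition. It says that a motion which starts or ends on the wall can be followed as closely as we wish, with no error at either end.

\begin{proposition}\label{p3.4}
Let $X$ be a motion on $[0,T]$ adapted to $(S_0,\theta_0)$. Suppose that, for one of the two times $t_c\in\{0,T\}$,
\begin{equation}\label{e3.1}
S_{t_c}=\Gamma,\qquad V^0(t_c,\cdot)\text{ has no zeros},\qquad S_t\subset\Omega\ \text{ for }t\ne t_c.
\end{equation}
If $t_c=0$, suppose also that $\theta_0=-\theta_*$ on $\Gamma$. Then, for every $\gamma>0$, there are $u\in L^\infty(\Sigma)$ and a two-phase solution issued from $(S_0,\theta_0)$ whose interface is a graph $h$ over $X$ with
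$$h(0)=h(T)=0,\qquad\|h\|_*\le\gamma.$$
\end{proposition}

\begin{proof}[Proof of Theorem \ref{t3.1}]
$1^\circ$. \emph{Melting.} In case (I), follow an adapted motion for a short time, then an isotopy to a parallel surface, and then parallel surfaces at constant speed, reaching $\Gamma$ at $t_1=T/3$. The pieces join smoothly if time is reparametrized so that the motion is at rest near the junctions. Proposition \ref{p3.4} gives a solution with $\Gamma_{t_1}=\Gamma$. For small $\gamma$ we have $\theta(t_1)=-\ve V>0$ on $\Gamma$. In case (II) put $t_1=0$.

$2^\circ$. \emph{Cooling.} Let $\ov\theta$ solve the liquid heat equation from time $t_1$ with zero flux. It is continuous, and smooth for $t>t_1$. Choose $t_2\in(t_1,T)$ such that $\ov\theta>-\theta_*$ on $[t_1,t_2]\times\Gamma$. Take a smooth function $\psi(t)$ that vanishes near $t_1$, lies in $[0,1)$ before $t_2$, and equals $1$ at $t_2$. Solve the liquid heat equation with the Dirichlet datum $(1-\psi)\ov\theta-\psi\theta_*$. This is a liquid stage with smooth flux, and $\theta(t_2)$ satisfies the hypotheses of Lemma \ref{l2.5}(a).

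$3^\circ$. \emph{Freezing.} The adapted motion given by that lemma enters $\Omega$ as a positive graph over $\Gamma$. Continue it inside $\Omega$ so that it arrives at $\Gamma^*$ at time $T$, and apply Proposition \ref{p3.4} on $[t_2,T]$. This gives $\Gamma_T=\Gamma^*$. Uniqueness is Proposition \ref{p2.3}.

Conversely, if a solution ends with $\Gamma_T\subset\Omega$, its last stage contains a $C^1$ isotopy in $\Omega$ from $\Gamma_T$ either to $\Gamma_0\subset\Omega$ or to a small positive graph over $\Gamma$. If $\Gamma_T$ is smooth, smoothing this isotopy shows that it is isotopic to the wall.
\end{proof}

\noindent{\bf Proof of Proposition \ref{p3.4}.} Put $\tau=|t-t_c|$ and let $t_e=T-t_c$ be the other endpoint. Parametrize the motion so that $X(t_c,\cdot)$ is the identity. By \eqref{e3.1} there are $c,K>0$ such that
\begin{equation}\label{e3.2}
\dist(S_t,\Gamma)\ge c\tau,\qquad\ov\Omega\subset\{x:\dist(x,D_t)\le K\tau\}.
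\end{equation}
We shall solve the problem on $\TT$ with heat sources, and then restrict the solution to $\Omega$.

\medskip
$1^\circ$. \emph{Sources that can be replaced by a flux.} For small $\kappa>0$, let $\mathcal R_\kappa$ be the space of those $f\in\mathcal F$ for which there is $R\in\mathcal F$ such that
$$PR=f\ \text{ in }[0,T]\times\ov\Omega,\qquad f=R=0\ \text{ where }\dist(x,D_t)\le\kappa.$$
These spaces increase as $\kappa$ decreases.

\begin{lemma}\label{l3.5}
For $f\in\mathcal F$, the $C^3$ distance from $f$ to $\mathcal R_\kappa$ is $O(\kappa^j)$ for every $j$.
\end{lemma}

\begin{proof}
Cut $f$ off where $t\le\kappa$ or $\dist(x,D_t)\le2\kappa$. By flatness, this changes $f$ by $O(\kappa^j)$ in $C^3$. The new function extends to an element of $C_0^\infty(U)$, where
$$U=\{(t,x)\in(0,T+1)\times\TT:\ \dist(x,D_{\min\{t,T\}})>\kappa\}.$$
Let $B\subset\TT$ be a ball at distance more than $1$ from $\ov\Omega$. It suffices to show that $PC_0^\infty(U)+C_0^\infty((0,T+1)\times B)$ is dense in $C_0^\infty(U)$. A distribution that annihilates this space solves the backward heat equation in $U$, so it is smooth, and analytic in $x$. It also vanishes on $(0,T+1)\times B$. Each time slice of $U$ is the exterior of a connected hypersurface and is therefore connected. So the distribution is zero, and the Hahn--Banach theorem applies.
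\end{proof}

For $\vartheta\in\EE_a$ put $\pi\vartheta=-\ve^{-1}\vartheta|_S\in\YY_a$. For $f\in\mathcal F$ put $\mathcal Tf=\pi L_0^{-1}(f,0)$. By Lemmas \ref{l2.5}(c) and \ref{l3.5},
\begin{equation}\label{e3.3}
\text{every smooth $g$ flat at $t=0$ lies in the $\YY$-closure of }\bigcup_\kappa\mathcal T\mathcal R_\kappa.
\end{equation}

$2^\circ$. \emph{The corrector at the wall.} Fix the constant $\lambda$ in $\Lambda$ so large that $2/\lambda<T/2$ and $2(K+2)/\lambda<z_0/2$. Let $\chi_1$ be smooth, equal to $1$ on $[-K-1,\infty)$ and to $0$ on $(-\infty,-K-2]$. Put
$$E(s)=e^{-s}\ \text{ for }s\ge0,\qquad E(s)=\cosh s-\frac{k_2}{k_1}\sinh s\ \text{ for }s\le0.$$
For a function $p$ on $\Gamma$ define
\begin{equation}\label{e3.4}
h^p=-\vf(\tau\Lambda)p,\qquad\zeta^p=-\ve\,\chi(z)\,\chi_1(z/\tau)\,E(z\Lambda)\,h^p_t.
\end{equation}
Then $h^p(t_c)=-p$, $\zeta^p=-\ve h^p_t$ on $S$, and $[k\pp_n\zeta^p]=0$. Both functions vanish for $\tau\ge2/\lambda$.

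\begin{lemma}\label{l3.6}
Let $0<a<1$ and $p\in C^{2+a}(\Gamma)$. Then $h^p_t(t_c)=0$, and the norms of $h^p$ in $\HH^{2+a}$ and of $h^p_t$ in $C^{1+a}(\ov\Sigma)$ are at most $C|p|_{2+a}$. The function $\zeta^p$ is Lipschitz and vanishes at $\tau=0$. For $\tau>0$,
\begin{equation}\label{e3.5}
L_0\zeta^p=(s^p,0)+\mathcal Cp,\qquad\|\mathcal Cp\|_{\FF_a}\le C|p|_{2+a},
\end{equation}
where $\mathcal C$ is linear and $s^p$ is supported in $\{-(K+2)\tau\le z\le-(K+1)\tau\}$. Finally, if $h\in\YY$, $h(t_c)=0$ and $\|h\|_*$ is small, then
\begin{equation}\label{e3.6}
\|(L_h-L_0)\zeta^p\|_\FF\le C\|h\|_*|p|_{5/2}.
\end{equation}
\end{lemma}

\begin{proof}
Normalize $|p|_{2+a}=1$. We have $\zeta^p=\tau^{-1}\chi(z)\psi_{z/\tau}(\tau\Lambda)p$, where
$$\psi_y(s)=\pm\ve\chi_1(y)E(ys)\,s\vf'(s).$$
This function is supported in $1\le s\le2$. On either side of $y=0$, all its derivatives in $(y,s)$ are $O(e^{-|y|/2})$. So \eqref{e1.5} gives, for derivatives of order $j$ in $(t,\xi,z)$ on either side of $S$,
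\begin{equation}\label{e3.7}
|\pp^j\zeta^p|\le C_j\,\tau^{1+a-j}e^{-|z|/(4\tau)}.
\end{equation}
The same bounds hold without the factor $\chi$.

Write $F=O_1(\tau^b)$ if $|F|\le C\tau^b$ and $|\pp F|\le C\tau^{b-1}$. A function that is $O_1(\tau^a)$ is H\"older continuous of exponent $a$ in all variables and vanishes at $\tau=0$. By \eqref{e3.7} this applies to the first derivatives of $\zeta^p$ and of $h^p_t$. Together with \eqref{e1.4} and \eqref{e1.5}, this proves the first assertions.

In normal coordinates, $\pp_t-k\Delta$ is the sum of three terms: $-k(\pp_z^2+\Delta_\Gamma)$, a second order operator with smooth coefficients of size $O(\tau+|z|)$, and a smooth first order operator in $(t,\xi,z)$. The last two map $\zeta^p$ to $O_1(\tau^a)$. For the first we have
$$(\pp_z^2+\Delta_\Gamma)E(z\Lambda)=\lambda^2E(z\Lambda),\qquad z\ne0.$$
So it also contributes $O_1(\tau^a)$, apart from the terms in which $\pp_z^2$ differentiates $\chi_1(z/\tau)$. These terms define $s^p$. The interface component of $L_0\zeta^p$ is $\rho h^p_t$. This proves \eqref{e3.5}.

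For \eqref{e3.6} take $a=\frac12$. The pair $(h,\nabla h)$ is Lipschitz in $(t,\xi)$ and vanishes at $t_c$. Hence the second order coefficients of $L_h-L_0$ are $\|h\|_*O_1(\tau)$, and they multiply $\pp^2\zeta^p=O_1(\tau^{-1/2})$. The first order coefficients have $\HH^{1/2}$ norm at most $C\|h\|_*$, and they multiply $\pp\zeta^p=O_1(\tau^{1/2})$. The interface terms have the form $b\,\pp\zeta^p$, where $b=\|h\|_*O_1(\tau)$ and $\|\nabla b\|_{\HH^{1/2}}\le C\|h\|_*$. They are Lipschitz in $t$, and their tangential gradients are sums of products of the two preceding types.
\end{proof}

$3^\circ$. \emph{The system to be solved.} Let $\theta^0,f^0$ be given by Lemma \ref{l2.5}(b), so that $L_0\theta^0=(f^0,0)$. We seek the interface as the graph of $h=w+h^p$, where
\begin{equation}\label{e3.8}
w(t_e)=0,\qquad p=w(t_c).
\end{equation}
This makes $h$ vanish at both endpoints. We seek the pulled back temperature as $\theta^0+\zeta^p+\vartheta$, with $\vartheta\in\EE$, and require
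\begin{equation}\label{e3.9}
L_h(\theta^0+\zeta^p+\vartheta)=(f\circ\Phi_h+s^p,0)
\end{equation}
for some $f\in\mathcal R_\kappa$. With $\mathcal G(h)=(f^0\circ\Phi_h,0)-L_h\theta^0$, this reads
\begin{equation}\label{e3.10}
L_h\vartheta=\mathcal G(h)-\mathcal Cp-(L_h-L_0)\zeta^p+((f-f^0)\circ\Phi_h,0).
\end{equation}
Since $\theta^0$ is piecewise smooth, $f^0$ is smooth and $\mathcal G(0)=0$, Taylor's formula gives
\begin{equation}\label{e3.11}
\|\mathcal G(h)-\mathcal Bh\|_\FF\le C\|h\|^2_\YY.
\end{equation}
Here $\mathcal B$ is a linear differential operator with piecewise smooth coefficients, bounded from $\YY_a$ to $\FF_a$ for every $a$.

Put $g=\pi\vartheta$. The kinetic law is then \eqref{e2.2} with $v=g+h^p_t$. Until \eqref{e3.8} is achieved, $h(t_c)$ need not vanish, so we truncate the nonlinear terms. Write $y=(h,\nabla h)$, cut $N_i$ off outside a fixed neighbourhood of $y=0$, and set $\widehat N_i=\vf(|y|^2/\tau^2)N_i$. The equation for $w$ becomes
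\begin{equation}\label{e3.12}
\begin{gathered}
w_t=g+\widehat N_0(t,\xi,y)+(g+h^p_t)\widehat N_1(t,\xi,y),\\
h=w+h^p,\qquad w(t_e)=0.
\end{gathered}
\end{equation}
Let $\WW$ be the space of functions with $\|w\|_*<\infty$, $w(t_e)=0$ and $w_t(0)=0$.

\begin{lemma}\label{l3.7}
There are $r_0>0$ and $C_0\ge1$ with the following property. If $g\in\YY$, $p\in C^{5/2}(\Gamma)$ and $\|g\|_\YY+|p|_{5/2}\le r\le r_0$, then \eqref{e3.12} has a unique solution $w\in\WW$, and
\begin{equation}\label{e3.13}
|w(t)|_{5/2}\le C_0\Big|\int_{t_e}^t|g(s)|_{5/2}\,ds\Big|+C_0r^{3/2},\qquad\|w\|_*\le C_0r.
\end{equation}
\end{lemma}

\begin{proof}
The difference of two solutions satisfies a homogeneous linear transport equation with Lipschitz velocity. This gives uniqueness. For existence we may assume that $g$ is smooth in $\xi$; the general case follows by replacing $g$ with $\vf(s\Lambda)g$ and using compactness. For $\tau>0$, the method of characteristics then gives a solution, smooth in $\xi$, for as long as its $C^2$ norm stays bounded.

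Suppose that $|w|_{5/2}\le C_*r$ between $t_e$ and $t$, where $C_*$ will be chosen below. Put $\mu=\min\{r,\tau\}$ and $v=g+h^p_t$. By \eqref{e1.5},
$$|h|_{5/2}+|v|_{3/2}\le Cr,\qquad|h^p|_3\le Cr\tau^{-1/2},\qquad|h^p|_{7/2}+|v|_{5/2}\le Cr\tau^{-1}.$$
Let $\widehat N^{(j)}$ denote any derivative of $\widehat N_i$ of order $j$ in $y$ and of order at most three in $\xi$. It is bounded by $C\min\{|y|,\tau\}^{2-j}$ if $j\le2$, and by $C/\tau$ if $j=3$. Along the solution, and for $j\le2$, it is thus bounded by $C\mu^{2-j}$ and has Lipschitz constant at most $Cr\mu^{1-j}$ in $\xi$. Hence
\begin{equation}\label{e3.14}
|\widehat N^{(j)}(t,\cdot,y(t,\cdot))|_{1/2}\le Cr^{1/2}\mu^{3/2-j},\qquad j\le2.
\end{equation}

Let $b$ be the derivative of $\widehat N_0+v\widehat N_1$ with respect to $\nabla h$, along the solution. Then $|b|_0\le C\mu$ and $|b|_1\le Cr$. Differentiating \eqref{e3.12} covariantly on $\Gamma$, we get
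$$(\pp_t-b\cdot\nabla)\nabla^iw=\nabla^ig+\mathcal E_i,\qquad i=0,1,2.$$
We list the terms of $\mathcal E_i$ with bounds for their $C^{1/2}$ norms.
\begin{itemize}
\item The term $b\cdot\nabla\nabla^2h^p$ is bounded by $C\mu r\tau^{-1}+C(r\mu)^{1/2}r\tau^{-1/2}$.
\item The term $\widehat N_1\nabla^2v$ is bounded by $Cr^{3/2}\mu^{3/2}\tau^{-1}\le Cr^2$.
\item Every other term is a product of $\widehat N^{(j)}$, with $j\le2$, of $j$ derivatives of $w$ or $h^p$ of order at most two, and of a factor bounded in $C^{1/2}$. By \eqref{e3.14} it is bounded by $Cr^{5/2}\mu^{-1/2}$.
\end{itemize}
Since $\mu\le(r\tau)^{1/2}$ and $\mu^{-1/2}\le r^{-1/2}+\tau^{-1/2}$, we find
$$|\mathcal E_i|_{1/2}\le Cr^{3/2}\tau^{-1/2},$$
which is integrable in time. For small $r$, the flow of $b$ and its inverse have Lipschitz constant at most $2$. Integration along this flow gives
$$|w(t)|_{5/2}\le C'\Big|\int_{t_e}^t|g|_{5/2}\,ds\Big|+Cr^{3/2},$$
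where $C'$ does not depend on $C_*$. Take $C_*=C'T+1$ and then $r_0$ small. The assumed bound is strictly improved. So the solution exists up to $t_c$ and satisfies the first estimate in \eqref{e3.13}.

By \eqref{e3.12}, $|w_t|_1\le Cr$. So $y$ and $v$ are Lipschitz in $(t,\xi)$ with constant $Cr$. Since $|\pp_t\widehat N_i|\le C|y|$, the same is true of $w_t$. This gives the second estimate. Finally, $w_t(0)=0$, because $g(0)=0$ and either $\tau=0$ or $y=0$ at $t=0$.
\end{proof}

$4^\circ$. \emph{Cancelling the memory.} For $w\in\WW\cap\HH^{2+a}$ and $p=w(t_c)$ we have $w+h^p\in\YY_a$. Put
$$\mathcal Dw=\mathcal B(w+h^p)-\mathcal Cp,\qquad Aw=\pi L_0^{-1}\mathcal Dw.$$
By \eqref{e2.8} and Lemma \ref{l3.6}, for each $a\in(0,1)$,
\begin{equation}\label{e3.15}
\|\mathcal Dw\|_{\FF_a}+\|L_0^{-1}\mathcal Dw\|_{\EE_a}\le C_a\|w\|_{\HH^{2+a}}.
\end{equation}
The operator $A$ describes the linear effect of the interface on its own velocity. It is not small, and $(Aw)(t)$ depends on the whole past of $w$. The next lemma makes it almost local in time.

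\begin{lemma}\label{l3.8}
There is $C_1\ge1$ with the following property. For all $\sigma,\gamma_1\in(0,1)$ there are $\kappa_0>0$ and a bounded linear map $J:\WW\to\mathcal R_{\kappa_0}$ of finite rank such that $\wt A=A+\mathcal TJ$ satisfies
\begin{align}
|(\wt Aw)(t)|_{5/2}&\le C_1\sup_{|s-t|\le\sigma}|w(s)|_{5/2}+\gamma_1\|w\|_*,\label{e3.16}\\
\|\wt Aw\|_\YY&\le C_1\sup_s|w(s)|_{5/2}+\gamma_1\|w\|_*.\label{e3.17}
\end{align}
On bounded subsets of $\WW$, the map $J$ is continuous for uniform convergence.
\end{lemma}

\begin{proof}
For $0<\beta\le\sigma/4$ put $w^\flat=\vf(\beta\Lambda)w$ and $w^\sharp=w-w^\flat$. Both belong to $\WW$.

\emph{High frequencies.} By \eqref{e1.4}, \eqref{e1.5} and interpolation in time,
\begin{equation}\label{e3.18}
\begin{gathered}
|w^\sharp(t)|_{5/2}\le C|w(t)|_{5/2},\\
\|w^\sharp\|_{\HH^{9/4}}+\|w^\sharp_t\|_{\HH^{1/2}}\le C\beta^{1/4}\|w\|_*.
\end{gathered}
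\end{equation}
The spectrum of $p=w^\sharp(t_c)$ lies in $\{\Lambda\ge1/\beta\}$. So $h^p$ and $\mathcal Cp$ vanish for $\tau\ge2\beta$, and in particular for $\tau\ge\sigma/2$.

Let $I$ be either a point of $[0,T]$ or the whole interval, and let $I'$ be its $\sigma/2$-neighbourhood in $[0,T]$. Take a cutoff $\psi(t)$ supported in $I'$, with $0\le\psi\le1$, with $\psi=1$ on $I$, and with derivatives bounded in terms of $\sigma$. For $\vartheta=L_0^{-1}\mathcal Dw^\sharp$ we have
$$L_0(\psi\vartheta)=\psi\,\mathcal Dw^\sharp+(\psi'\vartheta,0).$$
Apply \eqref{e2.8} with $a=\frac12$. The terms that contain a derivative or a difference quotient of $\psi$ are controlled by \eqref{e3.15} with $a=\frac14$. The operator $\mathcal B$ is local in time, and the terms with $p$ vanish on $I'$ unless $\dist(t_c,I)\le\sigma$. So \eqref{e1.4} on $I'$ and \eqref{e3.18} give
$$\|\psi\vartheta\|_\EE\le C\sup_{\dist(s,I)\le\sigma}|w(s)|_{5/2}+C_\sigma\beta^{1/4}\|w\|_*,$$
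with $C$ independent of $\sigma$ and $\beta$. We fix $\beta$ so small that $Aw^\sharp$ satisfies the bounds \eqref{e3.16}, \eqref{e3.17} with $\gamma_1/2$ in place of $\gamma_1$.

\emph{Low frequencies.} By \eqref{e3.15}, the map $w\mapsto Aw^\flat$ is bounded from $\WW$ to $\YY_{3/4}$. By interpolation, it is continuous for uniform convergence on bounded sets.

The embedding $\YY_{3/4}\to\YY$ is a limit, in operator norm, of finite rank operators whose values are smooth and vanish near $t=0$. To see this, extend $g$ by zero to $t<0$, convolve it in time with a mollifier of scale $s$ supported in $(s,2s)$, and apply $\vf(s\Lambda)$. By interpolation, these operators converge to the embedding as $s\to0$. For fixed $s$, replace the convolution by a Riemann sum. The resulting operator has finite rank, because $\vf(s\Lambda)$ does.

So there are finitely many bounded functionals $l_i$ on $\YY_{3/4}$, and smooth $g_i$ vanishing near $t=0$, such that
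$$\Big\|Aw^\flat-\sum_il_i(Aw^\flat)g_i\Big\|_\YY\le\frac{\gamma_1}4\|w\|_*.$$
By \eqref{e3.3} we may choose $\kappa_0$ and $f_i\in\mathcal R_{\kappa_0}$ with $\mathcal Tf_i$ as close to $g_i$ as we wish. Then $Jw=-\sum_il_i(Aw^\flat)f_i$ satisfies $\|Aw^\flat+\mathcal TJw\|_\YY\le\frac12\gamma_1\|w\|_*$.
\end{proof}

\noindent{\bf Proof of Proposition \ref{p3.4} (continued).}

$5^\circ$. \emph{The fixed point.} Choose, in this order,
$$\omega=4eC_0C_1,\qquad\sigma=1/\omega,\qquad M=e^{\omega T},\qquad\gamma_1=1/(8C_0M),$$
and let $J,\kappa_0$ be given by Lemma \ref{l3.8}. Only $\kappa\in(0,\kappa_0)$ remains free, and the constants below do not depend on it. Put $\delta=\kappa^2$. For small $\kappa$, Lemma \ref{l3.5} gives $f_\kappa\in\mathcal R_\kappa$ with $\|f_\kappa-f^0\|_{C^3}\le\delta^2$.

Let $\mathcal K$ be the set of pairs $(g,p)\in\YY\times C^{5/2}(\Gamma)$ such that
$$\|g\|_\YY\le M\delta,\qquad|p|_{5/2}\le M\delta,\qquad|g(t)|_{5/2}\le\delta e^{\omega|t-t_e|}\ \text{ for all }t.$$
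It is convex, and compact in the uniform norm. Given $(g,p)\in\mathcal K$, let $w$ solve \eqref{e3.12}. By Lemma \ref{l3.7},
\begin{equation}\label{e3.19}
|w(t)|_{5/2}\le\frac{\delta}{4eC_1}e^{\omega|t-t_e|}+C\delta^{3/2},\qquad\|w\|_*\le2C_0M\delta.
\end{equation}
Put $p'=w(t_c)$, $h'=w+h^{p'}$ and $f=f_\kappa+Jw$. Then $f\in\mathcal R_\kappa$, $h'\in\YY$, $h'(t_c)=0$ and $\|h'\|_*\le C\delta$. Solve \eqref{e3.10} with $(h',p')$ in place of $(h,p)$, and put $g'=\pi\vartheta$.

Since $\|f-f^0\|_{C^3}\le C\delta$, we have $(f-f^0)\circ\Phi_{h'}=Jw+O(\delta^2)$ in $\HH^{1/2}$. Together with \eqref{e2.9}, \eqref{e3.6} and \eqref{e3.11}, this gives
$$\|g'-\wt Aw\|_\YY\le C\delta^2.$$
From \eqref{e3.16}, \eqref{e3.17}, \eqref{e3.19} and $\omega\sigma=1$ we now get
$$|g'(t)|_{5/2}\le\frac\delta4e^{\omega|t-t_e|}+\frac\delta4+C\delta^{3/2},\qquad
\max\{\|g'\|_\YY,|p'|_{5/2}\}\le\frac{M\delta}2+C\delta^{3/2}.$$
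So $(g,p)\mapsto(g',p')$ maps $\mathcal K$ into itself when $\kappa$ is small.

This map is continuous. Indeed, let $(g_j,p_j)\to(g,p)$ uniformly in $\mathcal K$. The corresponding $w_j$ and $\vartheta_j$ are bounded in $\WW$ and $\EE$. Along a subsequence they converge uniformly, together with the derivatives that occur in \eqref{e3.12} and \eqref{e3.10}, and $Jw_j$ converges by Lemma \ref{l3.8}. The limits lie in $\WW$ and $\EE$ and solve the limit equations, whose solutions are unique. By Schauder's theorem there is a fixed point $(g,p)$.

\medskip
$6^\circ$. \emph{Return to $\Omega$.} At the fixed point, $h=w+h^p$ vanishes at $t=0$ and at $t=T$, and $\|h\|_*\le C\delta$. In particular,
\begin{equation}\label{e3.20}
|h|+|\nabla h|\le C\kappa^2\tau.
\end{equation}
Let $\Gamma_t$ be the graph of $h$ and $\Omega_t$ the domain it encloses. For small $\kappa$, \eqref{e3.2} and \eqref{e3.20} have four consequences.
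\begin{itemize}
\item The truncation in \eqref{e3.12} is inactive, so the kinetic law holds.
\item $\Gamma_t\subset\Omega$ for $t\ne t_c$.
\item For $t\ne t_c$, the image under $\Phi_h$ of the support of $s^p$ lies in $\{z<-K\tau\}$, and so outside $\ov\Omega$.
\item The source $f\in\mathcal R_\kappa$ and its associated function $R$ vanish near $\ov\Omega_t$.
\end{itemize}
By \eqref{e3.9}, the function
$$\theta=(\theta^0+\zeta^p+\vartheta)\circ\Phi_h^{-1}-R$$
therefore solves \eqref{e1.1}, \eqref{e1.2} classically in $\Omega$ for $t\ne t_c$. It is Lipschitz on $[0,T]\times\ov\Omega$, and $\theta(0)=\theta_0$. So it is a two-phase solution with the bounded flux $u=k_1\pp_\nu\theta$. Taking $C\kappa^2\le\gamma$ completes the proof.\hfill$\Box$

\begin{proof}[Proof of Theorem \ref{t3.3}]
We compare metric entropies, as Shirikyan \cite{Sh} does for the Euler equations. Approximate the map $Y$ of Definition \ref{d2.1} in $C([0,T];C^2)$ by smooth motions from a countable family. This sorts the solutions under consideration into countably many classes. In each class, the interfaces are graphs $h$ over one motion $X$ with $|h|\le z_0/2$, and \eqref{e2.3} and $\dist(\Gamma_t,\Gamma)\ge2/m$ hold for one large integer $m$. The graphs in a class are precompact in $C([0,T];C^{3/2})$. After a finite subdivision, Lemma \ref{l2.2} therefore applies to any two members of a class, with $\ell$ constant and with $\Omega$ replaced by $\Omega'=\{x\in\Omega:\dist(x,\Gamma)>1/m\}$. So, within a class, $h(T)\in L^2(\Gamma)$ is a Lipschitz function of the flux $u'$ through $\pp\Omega'$.

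The difference of two temperatures from a class is bounded by $2m$, vanishes at $t=0$, and solves the heat equation in a fixed neighbourhood of $\pp\Omega'$. Extend it by zero to $t<0$. By interior estimates, the differences of the fluxes $u'$ are bounded in $C^j([0,T]\times\pp\Omega')$ for every $j$. A bounded subset of this space can be covered by $\exp(C_js^{-d/j})$ balls of radius $s$ in the uniform norm \cite{KT}. Hence, for every $j$ and $0<s<1$, the set $\mathcal A$ of final graphs $h(T)$ in the class can be covered by $\exp(C_js^{-d/j})$ closed balls of radius $s$ in $L^2(\Gamma)$.

Suppose that the closure of $\mathcal A\cap C^\infty$ in $C^\infty(\Gamma)$ had an interior point. By Weyl's law and the Sobolev embedding, there would be $c,q>0$ such that, for every $N$, this closure contains a translate of the $L^2$ ball of radius $cN^{-q}$ in the span of the first $N$ eigenfunctions of $\Delta_\Gamma$. At least $2^N$ balls of half that radius are needed to cover it. For $j>qd$ and large $N$ this contradicts the preceding bound. So each class contributes a nowhere dense set.
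\end{proof}

\begin{remark}\label{r3.9}
The estimates are not uniform as $\ve\to0$, and we make no claim for the classical condition $\theta=0$ considered in \cite{B}. The flux acts on the whole wall, and Lemma \ref{l3.5} gives no bound on its size. As is usual with \eqref{e1.2}, the sign of the temperature in each phase is not restricted, and no nucleation other than that of Definition \ref{d2.1} is modelled. We do not know which surfaces remain reachable under a prescribed bound on the superheating.
\end{remark}

\end{document}
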